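\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cost}{\operatorname{cost}}

\title{Sharp Approximation Thresholds for ReLU Network Training\\ via Graph Coloring and Adaptive Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the weight decay objective of a two-layer ReLU network of unrestricted width can be approximated in polynomial time. Wang and Pilanci gave a hardness ratio of $\sqrt{84/83}\approx1.006$, an approximation ratio of $\sqrt{\pi/2}$ for negatively correlated classes, and a data-dependent ratio for general datasets. For $n$ samples and every fixed $\epsilon>0$, we prove the following. (i) On general datasets the ratio $n^{1-\epsilon}$ is NP-hard, even when multiplied by any polynomial in the dimension. (ii) A randomized polynomial-time algorithm achieves the ratio $O(n^{1+\epsilon})$ on every dataset, regardless of dimension or conditioning. (iii) Under negative correlation the ratio $\sqrt{\pi/2}-\epsilon$ is NP-hard, and an ordinary ReLU network with ratio $\sqrt{\pi/2}+\epsilon$ can be found efficiently. These results hold for the max-margin problem and for the hinge loss. The bounds in (i) and (ii) also hold for the Hausdorff distance between two zonotopes with $n$ generators in total.
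\end{abstract}

\noindent\textbf{Keywords:} ReLU networks, weight decay, hardness of approximation, graph coloring, zonotopes

\section{Introduction}

A wide neural network can usually fit its training data in many ways, and weight decay asks for the fit with the smallest weights. Classical hardness results for training rely on a shortage of neurons, so they say little about this task. It is natural to ask how close an efficient algorithm can come to the smallest weights when it may use as many neurons as it likes.

For two-layer ReLU networks the task is equivalent to a convex program, whose size is exponential in the rank of the data \cite{PE}. Wang and Pilanci \cite{WP} related the dual of this program to Max-Cut and sorted datasets into three classes: orthogonal separable, negatively correlated, and general. They solved the first class exactly. For the second class their bounds place the best ratio between about $1.006$ and $1.253$. For the third they leave open whether any constant ratio is possible.

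In this paper we find the optimal constant for the second class and the optimal exponent of $n$ for the third. Our contributions are the following.
\begin{itemize}
\item For general datasets, a reduction from graph coloring raises the hardness ratio from $1.006$ to $n^{1-\epsilon}$.
\item For every dataset, we construct polynomially many neurons such that training only their output weights loses a factor $O(n^{1+\epsilon})$.
\item For negatively correlated datasets, we show that $\sqrt{\pi/2}$ is the exact threshold.
\end{itemize}
Table \ref{tab} compares the old and new bounds.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Wang and Pilanci \cite{WP}}&\multicolumn{2}{c}{This paper}\\
Dataset&NP-hard&achievable&NP-hard&achievable\\
\midrule
Orthogonal separable&--&$1$&--&--\\
Negative correlation&$\sqrt{84/83}$&$\sqrt{\pi/2}+\epsilon$ (gated)&$\sqrt{\pi/2}-\epsilon$&$\sqrt{\pi/2}+\epsilon$\\
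General&$\sqrt{84/83}$&data-dependent&$n^{1-\epsilon}$&$O(n^{1+\epsilon})$\\
\bottomrule
\end{tabular}
\caption{Approximation ratios for the max-margin and hinge loss problems.}\label{tab}
\end{table}

\subsection{Related work}

The closest work is \cite{WP}. Its algorithm for negative correlation returns a gated ReLU network. For general data it estimates the optimal value within $(1-c)^{-1}\sqrt{\pi/2}$, where $c=\min\{c^*,1/c^*\}$ and $c^*$ is a ratio of zonotope radii at a dual optimum. This bound diverges as $c^*\to1$.\footnote{The hypothesis is printed in \cite{WP} as $c\le\min\{c^*,1/c^*\}$. This would allow $c\to0$ and conflict with Theorem \ref{thm:hard}. The proof there needs the opposite inequality, so we read the result with equality.} Kim and Pilanci \cite{KP} later obtained the ratio $O(\sqrt{\log n})$ for the squared loss on Gaussian data with $n$ proportional to the dimension. Hardness results such as \cite{GKMR,FH} prescribe the number of neurons. For unrestricted width, we know of no earlier NP-hardness result with a growing ratio, and no earlier near-linear ratio valid on all datasets.

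Bach \cite{Bach} identified the choice of a best new neuron with a Hausdorff distance between zonotopes and discussed its intractability. Recent work on zonotopes treats the parameterized complexity of norm maximization \cite{Das,DJ} and approximates containment by adaptive Gaussian sampling \cite{ERRS}. Containment concerns a dilation factor, and approximating it gives no relative estimate of the distance between two nearly equal zonotopes.

Our proofs borrow several ideas. Merging a tuple of linear equations into one by a linear combination appears in the work of Feige and Reichman \cite{FR}. They showed, by a randomized reduction, that the largest satisfiable subsystem is hard to approximate within $n^{1-\epsilon}$. Our $\sqrt{\pi/2}$ lower bound is a short consequence of the reduction of Bri\"et, Regev and Saket \cite{BRS}, in the form given in \cite{BGGLT}. The matching algorithm uses the semidefinite relaxation of \cite{Nes,WP} inside the covering method of \cite{GK,Young}. The general algorithm combines the Radon transform description of ReLU networks \cite{OWSS}, spanners built from nested nets \cite{GGN,HM}, matrix multiplicative weights \cite{AK}, and hyperplane arrangements in fixed dimension \cite{PE}.

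\subsection{Overview of our results}

The data matrix $X\in\Q^{n\times d}$ has rows $x_1,\dots,x_n$, and the labels are $y\in\{-1,1\}^n$. Norms without a subscript are Euclidean or spectral. A network and its weight decay penalty are
\[
f(x)=\sum_{j=1}^m a_j(u_j^Tx)_+,\qquad R(f)=\frac12\sum_{j=1}^m\big(\|u_j\|^2+a_j^2\big).
\]
The width $m$ is free. By Carath\'eodory's theorem, every fixed $m\ge n+1$ gives the same optimal values, and this is the regime of \cite{WP}. The max-margin problem is
\begin{equation}\label{eq:P}
P=\min_f R(f)\quad\text{s.t.}\quad y_if(x_i)\ge1\text{ for all }i\in[n].
\end{equation}
We keep the problem names of \cite{WP} but measure quality by a ratio $\alpha$, which is one plus the relative error.

\medskip\noindent\texttt{Approx-Primal}
\begin{itemize}
\item Input: a dataset $(X,y)$ for which \eqref{eq:P} is feasible.
\item Goal: return a feasible network with $R(f)\le\alpha P$.
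\end{itemize}

For a loss $\ell\ge0$ and a parameter $\beta>0$, the regularized problem is
\begin{equation}\label{eq:Pl}
P^\ell=\min_f\ \sum_{i=1}^n\ell(y_if(x_i))+\beta R(f).
\end{equation}
We write $P^{\rm hinge}$ when $\ell(s)=(1-s)_+$.

\medskip\noindent\texttt{Approx-Primal-Hinge}
\begin{itemize}
\item Input: a dataset $(X,y)$ and a rational $\beta>0$.
\item Goal: return a network whose objective is at most $\alpha P^{\rm hinge}$.
\end{itemize}

A dataset has \emph{negative correlation} if $x_i^Tx_j\le0$ whenever $y_i\ne y_j$.

\begin{theorem}[main results]\label{thm:main}
Fix $\epsilon\in(0,1/4)$. The following hold for both \texttt{Approx-Primal} and \texttt{Approx-Primal-Hinge}.
\begin{itemize}
\item For every constant $C\ge1$, the ratio $Cn^{1-\epsilon}d^C$ is NP-hard.
\item A randomized polynomial-time algorithm achieves the ratio $C_\epsilon n^{1+\epsilon}$ on every dataset, where $C_\epsilon$ depends only on $\epsilon$.
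\item Under negative correlation, and even for $y=\mathbf 1$, the ratio $\sqrt{\pi/2}-\epsilon$ is NP-hard.
\item Under negative correlation, a randomized polynomial-time algorithm achieves the ratio $\sqrt{\pi/2}+\epsilon$.
\end{itemize}
The hardness statements hold even if only an estimate of the optimal value is required. The algorithms succeed with probability $1-\delta$, in time polynomial in the input length and $\log(1/\delta)$.
\end{theorem}

The four parts are Theorems \ref{thm:hard}, \ref{thm:general}, \ref{thm:neghard} and \ref{thm:negalg}, respectively.

\section{Convex duality and the distance between zonotopes}

Define $\cost(f)=\sum_j|a_j|\|u_j\|$. We have $\cost(f)\le R(f)$, and rescaling each neuron so that $|a_j|=\|u_j\|$ gives equality without changing the function. Rational rescaling comes arbitrarily close to equality. We therefore work with $\cost$ in place of $R$. For $\lambda\in\R^n$, let
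\[
H(\lambda)=\max_{\|u\|\le1}|\lambda^T(Xu)_+|.
\]
The function $u\mapsto\lambda^T(Xu)_+$ is the difference of the support functions of the zonotopes $\sum_{\lambda_i>0}[0,\lambda_ix_i]$ and $\sum_{\lambda_i<0}[0,-\lambda_ix_i]$. Hence $H(\lambda)$ is their Hausdorff distance \cite{Bach,WP}. Our lower bounds need only weak duality and a comparison between the two objectives.

\begin{lemma}\label{lem:dual}
Suppose that \eqref{eq:P} is feasible.
\begin{enumerate}
\item[(a)] If $y_i\lambda_i\ge0$ for all $i$, then $\lambda^Ty\le H(\lambda)P$.
\item[(b)] $\min\{1,\beta P\}\le P^{\rm hinge}\le\beta P$.
\end{enumerate}
\end{lemma}
\begin{proof}
A feasible $f$ satisfies $\lambda^Ty\le\sum_i\lambda_if(x_i)\le H(\lambda)\cost(f)$, which gives (a). It also has zero hinge loss, which gives the upper bound in (b). If a network $f$ has total hinge loss $h<1$, then $f/(1-h)$ is feasible. The objective of $f$ is then at least $h+(1-h)\beta P\ge\min\{1,\beta P\}$.
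\end{proof}

The arguments behind Theorem \ref{thm:main} also apply to the distance itself.

\begin{theorem}\label{thm:zono}
Fix $\epsilon\in(0,1)$, and consider two zonotopes given by $n$ rational generators in total. Their Hausdorff distance is NP-hard to approximate within $n^{1-\epsilon}$. It can be approximated within $C_\epsilon n^{1+\epsilon}$ in randomized polynomial time.
\end{theorem}

The two halves are proved in Sections \ref{sec:color} and \ref{sec:general}.

\section{Connections to graph coloring}\label{sec:color}

If three collinear samples have labels $-1,+1,-1$, the hyperplane of some neuron must pass between the outer two. Training thus contains the problem of meeting many short segments with few hyperplanes. We arrange the segments so that one hyperplane can meet little more than a product of independent sets of a graph.

Let $G$ be a simple graph on $[N]$, with $N\ge2$ and chromatic number $\chi$. Fix an integer $k\ge1$. Introduce variables $z_{l,v}$ for $l\in[k]$ and $v\in[N]$. List the $M=2kN$ affine functions $z_{l,v}$ and $z_{l,v}-1$ as $e_1(z),\dots,e_M(z)$. For a tuple $\tau=(v_1,\dots,v_k)\in[N]^k$, let $J_\tau\subseteq[M]$ index the functions
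\[
z_{l,v_l}-1\quad(l\in[k]),\qquad z_{l,w}\quad(l\in[k],\ w\text{ adjacent to }v_l).
\]
Number the tuples from $1$ to $N^k$, and set $t_\tau=(2M+1)^{2i}$ for the $i$th tuple. We merge the functions of each tuple into one:
\begin{equation}\label{eq:E}
E_\tau(z)=\sum_{j\in J_\tau}t_\tau^{\,j}\,e_j(z)=:p_\tau^Tz+q_\tau .
\end{equation}
The next lemma shows that cancellation in these sums is rare.

\begin{lemma}\label{lem:exc}
Fix $z\in\R^{kN}$ and $e_0\in\R$. Call $\tau$ exceptional if $|e_0+E_\tau(z)|<1$ although $|e_j(z)|\ge1/2$ for some $j\in J_\tau$. Then at most $M^2$ tuples are exceptional.
\end{lemma}

The dataset has $n=3N^k$ samples in dimension $d=kN+2$:
\begin{equation}\label{eq:data}
x_{\tau,s}=(kN\,p_\tau,\ q_\tau+s,\ 1)\quad(s\in\{-1,0,1\}),\qquad y_{\tau,0}=1,\quad y_{\tau,\pm1}=-1.
\end{equation}
Its entries are integers with $O(MN^k\log M)$ bits, so it can be built in polynomial time for fixed $k$.

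\begin{proposition}\label{prop:color}
The dataset \eqref{eq:data} satisfies
\[
\frac{\chi^k}{M^2(1+\ln N)^k}\le P\le15\chi^k .
\]
\end{proposition}
\begin{proof}
Write $\Lambda(r)=(1-|r|)_+$. Both bounds use the identity
\begin{equation}\label{eq:tent}
(r+a)_+-2(r)_++(r-a)_+=(|a|-|r|)_+ .
\end{equation}

\emph{Upper bound.} Fix a proper coloring with $\chi$ colors. For $\kappa\in[\chi]^k$, let $z^\kappa_{l,v}$ be $1$ if $v$ has color $\kappa_l$, and $0$ otherwise. Then $E_\tau(z^\kappa)$ is an integer multiple of $t_\tau$, and it is zero when $\kappa$ lists the colors of $\tau$. Put $u_{\kappa,b}=(z^\kappa/(kN),1,b)$ and
\[
h_\kappa(x)=(u_{\kappa,1}^Tx)_+-2(u_{\kappa,0}^Tx)_++(u_{\kappa,-1}^Tx)_+ .
\]
By \eqref{eq:tent}, $h_\kappa(x_{\tau,s})=\Lambda(E_\tau(z^\kappa)+s)$. For $s=\pm1$ the argument is a nonzero integer, so the value is $0$. For $s=0$ the value is nonnegative, and it is $1$ for at least one $\kappa$. The last coordinate of the data provides the constant $1$ at cost $1$. Hence $2\sum_\kappa h_\kappa-1$ is feasible, with cost at most $8\sqrt3\chi^k+1\le15\chi^k$.

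\emph{Lower bound.} Given weights $\omega\in[0,1]^N$, let $\omega^*$ be the largest weight of an independent set. Put
\[
\omega_\tau=\prod_{l=1}^k\omega_{v_l},\qquad\lambda_{\tau,0}=2\omega_\tau,\qquad\lambda_{\tau,\pm1}=-\omega_\tau .
\]
Consider a neuron $u=(u',a,b)$ with $\|u\|\le1$. If $a=0$, then $\lambda^T(Xu)_+=0$. Otherwise let $z=kNu'/a$ and $e_0=b/a$. By \eqref{eq:tent},
\begin{equation}\label{eq:sum}
-\lambda^T(Xu)_+=|a|\sum_\tau\omega_\tau\,\Lambda(e_0+E_\tau(z)).
\end{equation}
Each set $I_l=\{v: z_{l,v}>1/2\text{ and }z_{l,w}<1/2\text{ for all neighbors }w\text{ of }v\}$ is independent. A tuple that contributes to \eqref{eq:sum} is exceptional or lies in $I_1\times\dots\times I_k$. Lemma \ref{lem:exc} therefore gives
\begin{equation}\label{eq:Hbound}
H(\lambda)\le(\omega^*)^k+M^2 .
\end{equation}
By linear programming duality, there are weights with $\omega^*\le1$ whose sum is the fractional chromatic number $\chi_f$. For these weights $\lambda^Ty=4\chi_f^k$, so Lemma \ref{lem:dual}(a) gives $P\ge4\chi_f^k/(1+M^2)$. Lov\'asz's bound $\chi\le(1+\ln N)\chi_f$ \cite{Lov} completes the proof.
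\end{proof}

\subsection{Negative result}

Zuckerman \cite{Zuck} proved that, for every $\eta>0$, the chromatic number and the independence number of an $N$-vertex graph are each NP-hard to estimate within a factor $N^{1-\eta}$.

\begin{theorem}\label{thm:hard}
Fix $\epsilon\in(0,1)$ and $C\ge1$. It is NP-hard to compute a number $p$ with $P\le p\le Cn^{1-\epsilon}d^CP$. The same holds for $P^\ell$ with the hinge loss or the logistic loss.
\end{theorem}
\begin{proof}
Choose $k>2(C+2)/\epsilon$ and obtain $p$ for the dataset \eqref{eq:data}. By Proposition \ref{prop:color}, the number $\hat\chi=(1+\ln N)(M^2p)^{1/k}$ satisfies
\[
\chi\le\hat\chi\le O\big(N^{1-\epsilon+(C+2)/k}\log N\big)\chi .
\]
The factor is below $N^{1-\epsilon/2}$ for large $N$, so Zuckerman's theorem applies.

For the two losses take $\beta=1/(20n)$, so that $\beta P\le1/4$. Lemma \ref{lem:dual}(b) gives $P^{\rm hinge}=\beta P$. For $\ell(s)=\ln(1+e^{-s})$, a network that is infeasible for \eqref{eq:P} has loss at least $\ell(1)>1/4$. Thus $P^\ell\ge\beta P$. Multiplying an optimal solution of \eqref{eq:P} by $\ln(n/\beta)$ gives $P^\ell\le\beta+\beta P\ln(n/\beta)$. Finally $P\ge2$, since two samples with opposite labels are at distance $1$. Hence $P^\ell/\beta$ is within $O(\log n)$ of $P$, and this factor is absorbed by decreasing $\epsilon$.
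\end{proof}

To prove the first half of Theorem \ref{thm:zono}, take $\omega=\mathbf 1$, so that $\omega^*$ is the independence number. Let $z$ consist of $k$ copies of the indicator of a largest independent set. Evaluating \eqref{eq:sum} at $u=(z/(kN),1,0)/\sqrt2$ and using \eqref{eq:Hbound} gives
\[
(\omega^*)^k/\sqrt2\le H(\lambda)\le2M^2(\omega^*)^k .
\]
Taking $k$th roots as above proves the claim.

\begin{remark}
Large numbers are not the source of the hardness. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the ratio in Theorem \ref{thm:hard} is unattainable even for integer data of magnitude $O(n^2)$. Appendix \ref{app:small} gives the proof.
\end{remark}

\section{The threshold $\sqrt{\pi/2}$ under negative correlation}\label{sec:neg}

\begin{theorem}\label{thm:neghard}
Fix $\epsilon\in(0,1/4)$. Even for $y=\mathbf 1$, it is NP-hard to estimate $P$ or $P^{\rm hinge}$ within $\sqrt{\pi/2}-\epsilon$.
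\end{theorem}

We use the case $r=1$ of \cite[Theorem 3.1]{BGGLT}. For every $\eta>0$, it gives a polynomial-time map from 3-CNF formulas to symmetric matrices $A\in\Q^{N\times N}$ with two properties.
\begin{itemize}
\item If the formula is satisfiable, then $Az=z$ for some $z\in\{-1,1\}^N$.
\item Otherwise, $\|Au\|_1\le(\sqrt{2/\pi}+\eta)\sqrt N\|u\|$ for all $u$.
\end{itemize}
The first property controls every coordinate of $Az$, which is what a margin constraint needs.

\begin{proof}[Proof of Theorem \ref{thm:neghard}]
If $A$ has a zero row, the formula is unsatisfiable. Otherwise take the rows of $A$ and their negatives as samples, all with label $1$. This dataset is feasible. In the satisfiable case, $f(x)=(z^Tx)_++(-z^Tx)_+$ equals $1$ on every sample, so $P\le2\sqrt N$. In the other case, $\mathbf 1^T(Xu)_+=\|Au\|_1$, and Lemma \ref{lem:dual}(a) with $\lambda=\mathbf 1$ gives $P\ge2\sqrt N/(\sqrt{2/\pi}+\eta)$. For small $\eta$ this is the required gap. With $\beta=1/(4N)$, Lemma \ref{lem:dual}(b) gives the same two bounds for $P^{\rm hinge}/\beta$.
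\end{proof}

\subsection{From semidefinite rounding to a ReLU network}

The ratio in the next theorem is that of \cite{WP}. What we add is that the output is an ordinary ReLU network, so that the upper and lower bounds concern the same problem.

\begin{theorem}\label{thm:negalg}
Under negative correlation, \texttt{Approx-Primal} and \texttt{Approx-Primal-Hinge} can be solved with ratio $\sqrt{\pi/2}+\epsilon$ and probability $1-\delta$, in time polynomial in the input length, $1/\epsilon$ and $\log(1/\delta)$.
\end{theorem}

A neuron whose weight is a nonnegative combination of samples from one class vanishes on the other class. Training with such neurons is a fractional covering problem, and semidefinite rounding finds a good neuron to add at each step. The proof is in Appendix \ref{app:neg}.

\section{Approximation with ratio $O(n^{1+\epsilon})$ for general datasets}\label{sec:general}

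For a finite set $U\subset\R^d$ and $z\in\R^n$, define
\[
\|z\|_U=\min\Big\{\sum_{u\in U}|a_u|\|u\|:\ z=\sum_{u\in U}a_u(Xu)_+\Big\},
\]
with value $\infty$ if there is no such representation. This quantity is subadditive and absolutely homogeneous.

\begin{theorem}\label{thm:general}
Fix $\epsilon>0$. Given $X$ alone, a randomized polynomial-time algorithm finds a set $U\subset\Q^d$ such that, with probability $1-\delta$,
\begin{equation}\label{eq:dict}
\|(Xu)_+\|_U\le C_\epsilon n^{1+\epsilon}\|u\|\qquad\text{for all }u\in\R^d .
\end{equation}
Consequently, \texttt{Approx-Primal} and \texttt{Approx-Primal-Hinge} can be solved with ratio $O(n^{1+\epsilon})$.
\end{theorem}

We first derive the consequences of \eqref{eq:dict}. Replacing each neuron of an optimal network by its representation over $U$ preserves all predictions on the data. It multiplies the cost by at most $C_\epsilon n^{1+\epsilon}$. So restricting the hidden weights to $U$ loses at most this factor in \eqref{eq:P}, and in \eqref{eq:Pl} for every nonnegative loss. For the max-margin and hinge problems the restricted problem is a linear program. We solve it exactly after rounding each $\|u\|$ to a rational number within a factor $2$. Moreover, \eqref{eq:dict} gives
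\[
\hat H\le H(\lambda)\le C_\epsilon n^{1+\epsilon}\hat H,\qquad\text{where }\hat H=\max_{u\in U\setminus\{0\}}\frac{|\lambda^T(Xu)_+|}{\|u\|}.
\]
This is the second half of Theorem \ref{thm:zono}.

It remains to construct $U$. We delete the zero rows of $X$. We may also assume $d\le n$, at the price of a factor $2$. Indeed, let $Q$ be a rational matrix whose columns are orthogonal, have lengths in $[1,2]$, and span the row space of $X$. Every $Xu$ equals $XQu'$ for some $u'$ with $\|u'\|\le\|u\|$, and $\|Qu'\|\le2\|u'\|$ always holds. So it suffices to treat $XQ$.

From now on $k\ge4$ is a fixed even integer. The symbol $C_k$ denotes a constant that depends only on $k$ and may change from line to line.

\subsection{Interpolation after one projection}

Since $(t)_+=(t+|t|)/2$ and linear functions are easy to represent, the main task is to represent $|Xu|$. The function $|u^Tx|$ is even in $x$, so we compare unit vectors by the projective distance
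\[
\rho(\xi,\zeta)=\min\{\|\xi-\zeta\|,\|\xi+\zeta\|\}.
\]
In fixed dimension, the cost of interpolation is controlled by the slopes along $O(n)$ pairs of points.

\begin{lemma}\label{lem:interp}
Let $\xi_1,\dots,\xi_n\in\R^k$ be unit vectors with $\rho_{ab}:=\rho(\xi_a,\xi_b)>0$ for $a\ne b$. There is a list $\mathcal E$ of at most $C_kn$ pairs of distinct indices with the following property. For every $\gamma\in\R^n$, some finite sum $g(\xi)=\sum_jc_j|w_j^T\xi|$ satisfies $g(\xi_i)=\gamma_i$ for all $i$ and
\[
\sum_j|c_j|\|w_j\|\le C_k\Big(\sum_{i=1}^n|\gamma_i|+\sum_{(a,b)\in\mathcal E}\frac{|\gamma_a-\gamma_b|}{\rho_{ab}}\Big).
\]
If the $\xi_i$ are normalizations of given rational vectors, then $\mathcal E$ is computable in polynomial time.
\end{lemma}

We apply the lemma to a $k$-dimensional image of the data. Call each subspace $\operatorname{span}(x_i,x_j)$ a \emph{data plane}, including those of dimension one.

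\begin{proposition}\label{prop:one}
Let $A\in\Q^{k\times d}$ be injective on every data plane. There are a finite set $U_A\subset\Q^d$ and a nonempty list $\mathcal V_A$ of at most $C_kn$ vectors such that
\begin{equation}\label{eq:one}
\big\||Xu|\big\|_{U_A}\le C_k\|A\|\sum_{v\in\mathcal V_A}|u^Tv|\qquad\text{for all }u\in\R^d .
\end{equation}
Each $v\in\mathcal V_A$ lies in a data plane and satisfies $\|Av\|=1$. In polynomial time we can compute $U_A$ exactly and $\mathcal V_A$ to any prescribed number of bits.
\end{proposition}
\begin{proof}
Put $\tilde x_i=x_i/\|Ax_i\|$, $\xi_i=A\tilde x_i$ and $\gamma_i=|u^T\tilde x_i|$. If $\xi_i=\pm\xi_j$, injectivity gives $\tilde x_i=\pm\tilde x_j$ and $\gamma_i=\gamma_j$. We keep one index from each such class and apply Lemma \ref{lem:interp}. Let $\mathcal V_A$ consist of the vectors $\tilde x_i$ and the vectors
\[
v_{ab}=\frac{\tilde x_a-s\tilde x_b}{\rho_{ab}}\qquad((a,b)\in\mathcal E),
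\]
where $s=\pm1$ is chosen so that $\rho_{ab}=\|\xi_a-s\xi_b\|$. This list does not depend on $u$, and each of its vectors has $\|Av\|=1$. Also $|\gamma_a-\gamma_b|/\rho_{ab}\le|u^Tv_{ab}|$. The function $g$ of the lemma is even and positively homogeneous, so $g(Ax_i)=|u^Tx_i|$ for every $i$. In other words,
\begin{equation}\label{eq:rep}
|Xu|=\sum_jc_j\big[(XA^Tw_j)_++(-XA^Tw_j)_+\big],\qquad\sum_j|c_j|\|w_j\|\le C_k\sum_{v\in\mathcal V_A}|u^Tv| .
\end{equation}

Next we restrict the $w_j$ to a finite set. The $n$ hyperplanes $(Ax_i)^\perp$ and the $k$ coordinate hyperplanes cut $\R^k$ into pointed closed cones. On each cone, both $w\mapsto(XA^Tw)_+$ and $w\mapsto\|w\|_1$ are linear. Every extreme ray lies on a line that is the intersection of $k-1$ of the hyperplanes. Let $\mathcal W$ contain two opposite nonzero rational vectors on each such line, so that $|\mathcal W|\le2(n+k)^{k-1}$. Write any $w$ as a nonnegative combination $\sum_ib_iw_i'$ of the vectors $w_i'\in\mathcal W$ that generate its cone. Then
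\[
(XA^Tw)_+=\sum_ib_i(XA^Tw_i')_+,\qquad\sum_ib_i\|w_i'\|\le\sum_ib_i\|w_i'\|_1=\|w\|_1\le\sqrt k\|w\| .
\]
With $U_A=A^T\mathcal W$, this gives $\|(XA^Tw)_+\|_{U_A}\le\sqrt k\|A\|\|w\|$. Substituting in \eqref{eq:rep} proves \eqref{eq:one}.
\end{proof}

\subsection{Choosing the projections adaptively}

A Gaussian matrix with $k$ rows contracts the data planes by at most $n^{O(1/k)}$.

\begin{lemma}\label{lem:gauss}
Let $L=\lceil C_kn^{4/(k-1)}\rceil$ with $C_k$ sufficiently large. Let $\Sigma\succeq I/d$ have trace $2$, and let $\Gamma\in\R^{k\times d}$ have independent standard Gaussian entries. With probability at least $1-1/(4n^2)$, every $A$ with $\|A-\Gamma\Sigma^{1/2}\|\le1/(L\sqrt d)$ satisfies
\begin{equation}\label{eq:good}
\|A\|\le L,\qquad\|\Sigma^{1/2}x\|\le L\|Ax\|\quad\text{for all $x$ in every data plane}.
\end{equation}
\end{lemma}

With $\Sigma=2I/d$, the vectors in $\mathcal V_A$ can have length about $L\sqrt d$, and \eqref{eq:one} loses a factor $\sqrt d$. This loss occurs only when many of these vectors align with $u$. We remove it by giving such directions more variance in later projections.

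Let $T=d^2$. For $t=1,\dots,T$, perform the following steps.
\begin{enumerate}
\item Set $W_t=\exp\big(\frac1d\sum_{s<t}B_s\big)$ and $\Sigma_t=W_t/\tr W_t+I/d$.
\item Draw a fresh Gaussian matrix $\Gamma_t$. Round $\Gamma_t\Sigma_t^{1/2}$ to a rational matrix $A_t$, with error at most $1/(L\sqrt d)$.
\item With $\mathcal V_t=\mathcal V_{A_t}$, set $B_t=\frac{1}{L^2|\mathcal V_t|}\sum_{v\in\mathcal V_t}vv^T$.
\end{enumerate}
The output $U$ is the union of the sets $U_{A_t}$ and the $2d$ signed coordinate vectors.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Apply Lemma \ref{lem:gauss} conditionally on the earlier rounds. Since $T\le n^2$, property \eqref{eq:good} holds in all rounds with probability at least $3/4$. Assume that it does. Then each $A_t$ is injective on the data planes, and $v^T\Sigma_tv\le L^2$ for $v\in\mathcal V_t$. Hence $\tr(\Sigma_tB_t)\le1$. The two summands of $\Sigma_t$ give
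\[
\tr(W_tB_t)\le\tr W_t,\qquad0\preceq B_t/d\preceq I .
\]
We use the Golden--Thompson inequality $\tr e^{Y+Z}\le\tr(e^Ye^Z)$ for symmetric $Y,Z$, and the bound $e^s\le1+2s$ on $[0,1]$. They yield
\[
\tr W_{t+1}\le\tr\big(W_t(I+2B_t/d)\big)\le(1+2/d)\tr W_t .
\]
Thus $\tr W_{T+1}\le de^{2T/d}$, and the largest eigenvalue of $\sum_tB_t$ is at most $d\ln d+2T\le3T$.

For any $u$ there is therefore a round $t$ with $u^TB_tu\le3\|u\|^2$. By Cauchy--Schwarz,
\[
\sum_{v\in\mathcal V_t}|u^Tv|\le L|\mathcal V_t|\sqrt{u^TB_tu}\le C_knL\|u\| .
\]
Proposition \ref{prop:one} and $\|A_t\|\le L$ now give $\||Xu|\|_U\le C_knL^2\|u\|$. The coordinate vectors give $\|Xu\|_U\le2\|u\|_1\le2\sqrt n\|u\|$. Together,
\[
\|(Xu)_+\|_U\le C_kn^{1+8/(k-1)}\|u\| .
\]
Any even $k\ge\max\{4,1+8/\epsilon\}$ yields \eqref{eq:dict}.

Finally we check the running time. The matrices $B_s$ and $\Sigma_t$ are defined exactly by the earlier rational matrices $A_s$, but step 2 needs $\Gamma_t\Sigma_t^{1/2}$ only to inverse polynomial accuracy. On the event above, the exponent in step 1 has norm at most $T$, and $I/d\preceq\Sigma_t\preceq2I$. So this accuracy is reached in polynomial time, and $O(\log n)$ bits suffice for each entry of $A_t$. The Gaussian entries can be generated to this accuracy in polynomial time, outside an event of probability $1/4$. We abandon a run if it exceeds the time bound or some $A_t$ is not injective on a data plane. A run then succeeds with probability at least $1/2$. Since \eqref{eq:dict} is preserved when $U$ grows, the union of $\lceil\log_2(1/\delta)\rceil$ runs succeeds with probability $1-\delta$.
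\end{proof}

\section{Conclusion}

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the approximation threshold for two-layer ReLU training with weight decay is $\sqrt{\pi/2}$ under negative correlation, and the optimal exponent of $n$ on general datasets is $1$. Guarantees with a constant or logarithmic ratio must therefore assume something about the data. Our general algorithm is randomized and uses $n^{O(1/\epsilon)}$ candidate neurons, so its purpose is to locate the threshold. We leave open the lower-order factors, including whether the ratio $O(n)$ can be achieved.

\appendix

\section{Proofs in Section \ref{sec:color}}

\subsection{Proof of Lemma \ref{lem:exc}}
\begin{proof}
Write $e_j=e_j(z)$ for $j\ge1$, and let $\tau$ be exceptional. The sum $\sum_{j\in J_\tau\cup\{0\}}t_\tau^je_j$ has at most $M+1$ terms and has absolute value below $1$. Its largest term has absolute value $S\ge t_\tau/2\ge2$. The absolute values of the other terms add up to more than $S-1\ge S/2$, so one of them is at least $S/(2M)$. Hence there are $0\le j<j'\le M$ with $e_j,e_{j'}\ne0$ and
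\[
\frac1{2M}\le t_\tau^{\,j'-j}\Big|\frac{e_{j'}}{e_j}\Big|\le2M .
\]
The numbers $t_\tau$ of distinct tuples differ by a factor greater than $4M^2$. Each pair $(j,j')$ therefore serves at most one tuple, and there are $\binom{M+1}2\le M^2$ pairs.
\end{proof}

\subsection{Hardness with small entries}\label{app:small}

In \eqref{eq:E}, replace the coefficients $t_\tau^j$ by independent uniform elements of $\{4,8,\dots,4N^k\}$. The data entries then have magnitude $O(n^2)$. The upper bound in Proposition \ref{prop:color} still holds, because $E_\tau(z^\kappa)$ is a multiple of $4$.

Fix $(z,e_0)$. Suppose that $|e_j(z)|\ge1/2$ for some $j\in J_\tau$. Given the other coefficients, at most one value of the $j$th coefficient makes $|e_0+E_\tau(z)|<1$. So tuples are exceptional independently, each with probability at most $N^{-k}$. The probability of $s$ or more exceptions is at most $\binom{N^k}{s}N^{-ks}\le1/s!$.

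Now consider the hyperplanes $e_j(z)=\pm1/2$ and $e_0+E_\tau(z)=\pm1$, over all possible coefficients. There are $N^{O(N)}$ of them in dimension $kN+1$, so their arrangement has $\exp(O(N^2\log N))$ faces. For any choice of coefficients, the set of exceptional tuples is constant on each face. A union bound with $s=N^3$ shows that, with probability $1-o(1)$, Lemma \ref{lem:exc} holds for all $(z,e_0)$ with $N^3$ in place of $M^2$. The proof of Theorem \ref{thm:hard} then applies with $k>2(C+3)/\epsilon$.\qed

\section{Proofs in Section \ref{sec:neg}}\label{app:neg}

\subsection{Proof of Theorem \ref{thm:negalg}}
\begin{proof}
The hinge problem minimizes $\beta\cost(f)+\|s\|_1$ subject to $y_if(x_i)+s_i\ge1$ and $s\ge0$. The max-margin problem is the same with $\beta=1$ and $s=0$. Let $\mathrm{OPT}>0$ be the optimal value, and let $\eta\in(0,1/2)$ be rational.

We build a solution from \emph{moves}, each with a gain vector $g\ge0$ and a price $p>0$.
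\begin{itemize}
\item A neuron move adds $\sigma(u^Tx)_+$, where $u\neq0$ is a nonnegative combination of samples with label $\sigma$. By negative correlation it vanishes on the other class. Its gain is $(Xu)_+$ and its price is $\beta\|u\|$.
\item A slack move, allowed only for the hinge loss, increases one $s_i$. Its gain in coordinate $i$ and its price both equal the increase.
\end{itemize}

\emph{Finding a move.} For $0\ne\mu\ge0$, let $h(\mu)$ be the maximum of $\|\sum_{i\in S}\mu_ix_i\|$ over sets $S$ contained in one class. Dropping the terms of unfavorable sign, neuron by neuron, shows that $\sum_i\mu_iy_if(x_i)\le h(\mu)\cost(f)$ for every network. Applied to an optimal solution, this gives
\begin{equation}\label{eq:cover}
\|\mu\|_1\le\mathrm{OPT}\cdot\max\{h(\mu)/\beta,\ \|\mu\|_\infty\},
\end{equation}
where the second entry is absent for the max-margin problem.

Within one class, write the indicator of $S$ as $(1+\zeta_0\zeta_i)/2$ with signs $\zeta_0,\zeta_i$. The squared norm becomes the positive semidefinite quadratic form $\frac14\|\sum_i(\zeta_0+\zeta_i)\mu_ix_i\|^2$. By Nesterov's theorem \cite{Nes}, hyperplane rounding of the semidefinite relaxation of such a form attains at least $2/\pi$ of its maximum in expectation. No sample exceeds the maximum. So $O(\eta^{-1}\log(1/\delta'))$ samples per class give, with probability $1-\delta'$, a vector $u=\sum_{i\in S}\mu_ix_i$ with $\|u\|\ge(1-\eta)\sqrt{2/\pi}\,h(\mu)$. It satisfies $\mu^T(Xu)_+\ge\sum_{i\in S}\mu_ix_i^Tu=\|u\|^2$. Among this move and the allowed slack moves, choose the one with the largest $\mu^Tg/p$. By \eqref{eq:cover},
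\begin{equation}\label{eq:move}
\mu^Tg\ge(1-\eta)\sqrt{2/\pi}\;p\,\|\mu\|_1/\mathrm{OPT}.
\end{equation}

\emph{The algorithm.} Let $K=\lceil\eta^{-2}\ln(3n)\rceil$, and let $z$ be the total gain so far, initially $0$. While $I=\{i:z_i<K\}$ is nonempty, set $\mu_i=(1-\eta)^{\lfloor z_i\rfloor}$ on $I$ and $\mu_i=0$ elsewhere. Find a move satisfying \eqref{eq:move}, scale it so that $\max_{i\in I}g_i=1$, and add it. There are at most $nK$ steps, so $\delta'=\delta/(nK)$ suffices. Each move has polynomial bit length. At the end, divide the solution by $K$, which makes it feasible.

\emph{The price.} Put $w_i=(1-\eta)^{z_i}$ on $I$ and $w_i=0$ elsewhere. Let $\Phi=\|w\|_1$ and $\gamma=(1-\eta)^2\sqrt{2/\pi}$. Since $(1-\eta)\mu\le w\le\mu$, inequality \eqref{eq:move} gives
\[
\Phi\ge w^Tg\ge\gamma p\,\Phi/\mathrm{OPT}.
\]
In particular each move has price at most $\mathrm{OPT}/\gamma$. As $(1-\eta)^t\le1-\eta t$ on $[0,1]$, a move multiplies $\Phi$ by at most $\exp(-\eta\gamma p/\mathrm{OPT})$. Initially $\Phi=n$, and before the last move $\Phi\ge(1-\eta)^K$. The total price divided by $K$ is therefore at most
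\[
\frac{\mathrm{OPT}}{\gamma K}\Big(1+\frac{\ln n-K\ln(1-\eta)}{\eta}\Big)=(1+O(\eta))\sqrt{\pi/2}\;\mathrm{OPT}.
\]
Take $\eta$ to be a small multiple of $\epsilon$.
\end{proof}

\section{Proofs in Section \ref{sec:general}}

\subsection{Proof of Lemma \ref{lem:interp}}

For a function $\phi$ on the sphere, let $\|\phi\|_*$ be the least value of $\sum_j|c_j|\|w_j\|$ over finite sums with $\phi(\xi_i)=\sum_jc_j|w_j^T\xi_i|$ for all $i$. We first bound this quantity for a smooth bump, using the Radon transform as in \cite{OWSS}.

\begin{lemma}\label{lem:bump}
Let $0<r\le1/4$ and let $\zeta\in\R^k$ be a unit vector. Let $\phi:\R^k\to\R$ be smooth and even, with $|\partial^\alpha\phi|\le r^{-|\alpha|}$ for $|\alpha|\le k$. Suppose that $\phi(\xi)=0$ for all unit $\xi$ with $\rho(\xi,\zeta)\ge2r$. Then $\|\phi\|_*\le C_k/r$.
\end{lemma}
\begin{proof}
Rotate so that $\zeta=(0,\dots,0,1)$. This changes the derivative bounds by at most a factor $C_k$. For $p\in\R^{k-1}$, define
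\[
\psi(p)=\sqrt{1+r^2\|p\|^2}\;\phi\bigg(\frac{(rp,1)}{\sqrt{1+r^2\|p\|^2}}\bigg).
\]
A unit vector $(\xi',\xi_k)$ within $2r$ of $\zeta$ has $\xi_k\ge7/8$ and $\|\xi'\|/\xi_k<3r$. So $\psi$ is supported in $\|p\|\le3$. By the chain rule, its derivatives of order at most $k$ are bounded by $C_k$.

For a unit vector $w\in\R^{k-1}$, let $\mathcal R\psi(w,b)$ be the integral of $\psi$ over the hyperplane $w^Tp=b$. It vanishes for $|b|>3$, and $|\partial_b^k\mathcal R\psi|\le C_k$. Since $k-1$ is odd, the Radon inversion formula \cite[Chapter I]{Hel} states that
\[
\psi(p)=\kappa_k\int_{S^{k-2}}(\partial_b^{k-2}\mathcal R\psi)(w,w^Tp)\,dw
\]
for a real constant $\kappa_k$. Every smooth compactly supported $h:\R\to\R$ satisfies $h(t)=\frac12\int|t-b|h''(b)\,db$. For a unit vector $\xi=(\xi',\xi_k)$ with $\xi_k\ne0$, evenness gives $\phi(\xi)=|\xi_k|\,\psi(\xi'/(r\xi_k))$. Combining these three identities,
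\[
\phi(\xi)=\frac{\kappa_k}2\int_{S^{k-2}}\int_{-3}^3\big|w^T\xi'/r-b\,\xi_k\big|\;\partial_b^k\mathcal R\psi(w,b)\,db\,dw .
\]
By continuity this also holds when $\xi_k=0$. The weights $(w/r,-b)$ have norm at most $2/r$. Hence the vector $(\phi(\xi_i))_i$ lies in $C_k/r$ times the convex hull of the compact set $\{\pm(|v^T\xi_i|)_i:\|v\|\le1\}$. Every point of this hull is a finite convex combination, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:interp}]
\emph{Nets.} Put $r_j=2^{-j-2}$, and put $S_j=\emptyset$ for $j<0$. For $j\ge0$, extend $S_{j-1}$ to a maximal set $S_j\subseteq[n]$ with pairwise distances $\rho_{ab}\ge r_j$. Every point is within $r_j$ of a point of $S_j$. Let $J\ge0$ be the first index with $2r_J\le\rho_{ab}$ for all $a\ne b$, so that $S_J=[n]$. By comparing volumes, a $\rho$-ball of radius $6r_j$ contains at most $C_k$ points of $S_j$.

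\emph{Pairs.} Let $\mathcal E$ be the concatenation of the lists
\[
\mathcal E_j=\{(a,b)\in S_j\times S_{j+1}:\ a\ne b,\ \rho_{ab}<3r_j\},\qquad0\le j<J .
\]
Since $3r_j<r_{j-2}$, each pair in $\mathcal E_j$ has a member in $S_{j+1}\setminus S_{j-2}$. A given index lies in this set for at most three values of $j$. For each of them it has at most $C_k$ partners in $S_{j+1}$. Hence $|\mathcal E|\le C_kn$.

For normalized rational vectors, $\rho_{ab}^2=2-2|\xi_a^T\xi_b|$, and $(\xi_a^T\xi_b)^2$ is a rational number of polynomial length. So all comparisons can be made exactly, and $J$ is polynomial in the input length.

\emph{Partitions of unity.} Fix a smooth even function $\theta:\R^k\to[0,1]$ that equals $1$ for $\|\xi\|\le1$ and $0$ for $\|\xi\|\ge2$. For $a\in S_j$, define the even functions
\[
\theta_{j,a}(\xi)=\theta\Big(\frac{\xi-\xi_a}{r_j}\Big)+\theta\Big(\frac{\xi+\xi_a}{r_j}\Big),\qquad
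\varphi_{j,a}=\theta_{j,a}\prod_{a'\in S_j,\ a'<a}(1-\theta_{j,a'}).
\]
The sum $\sum_a\varphi_{j,a}=1-\prod_a(1-\theta_{j,a})$ equals $1$ at every $\xi_i$. The function $\varphi_{j,a}$ vanishes where $\rho(\xi,\xi_a)\ge2r_j$. Only the factors with $\rho_{aa'}<4r_j$ affect it, and there are at most $C_k$ of them. Hence $|\partial^\alpha\varphi_{j,a}|\le C_kr_j^{-|\alpha|}$ for $|\alpha|\le k$. Lemma \ref{lem:bump} gives
\begin{equation}\label{eq:atoms}
\|\varphi_{0,a}\|_*\le C_k,\qquad\|\varphi_{j,a}\varphi_{j+1,b}\|_*\le\frac{C_k}{r_j}\le\frac{3C_k}{\rho_{ab}}\quad\text{for }(a,b)\in\mathcal E_j .
\end{equation}

\emph{Telescoping.} Let $F_j=\sum_{a\in S_j}\gamma_a\varphi_{j,a}$. The choice of $J$ gives $F_J(\xi_i)=\gamma_i$. At the points $\xi_i$ both partitions sum to $1$, so there
\[
F_{j+1}-F_j=\sum_{a\in S_j}\sum_{b\in S_{j+1}}(\gamma_b-\gamma_a)\,\varphi_{j,a}\varphi_{j+1,b}.
\]
A term vanishes if $a=b$, or if $\rho_{ab}\ge2r_j+2r_{j+1}=3r_j$. Therefore the function
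\[
\sum_{a\in S_0}\gamma_a\varphi_{0,a}+\sum_{j=0}^{J-1}\sum_{(a,b)\in\mathcal E_j}(\gamma_b-\gamma_a)\,\varphi_{j,a}\varphi_{j+1,b}
\]
takes the value $\gamma_i$ at each $\xi_i$. The bounds \eqref{eq:atoms} and the triangle inequality for $\|\cdot\|_*$ complete the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gauss}}
\begin{proof}
Let $F$ be a data plane. In an orthonormal basis of $\Sigma^{1/2}F$, the restriction of $\Gamma$ is a standard Gaussian matrix with $k$ rows and one or two columns. Its least singular value is at least $1/\sqrt2$ times the least distance from a column to the span of the remaining ones. Each such distance is distributed as the length of a standard Gaussian vector of dimension at least $k-1$. So the least singular value is below $2/L$ with probability $O_k(L^{1-k})$. There are at most $n^2$ data planes.

Next, $\|\Gamma\Sigma^{1/2}\|_F^2$ is a combination of $\chi^2_k$ variables with nonnegative weights of sum $2$. By convexity, $\mathbb E\|\Gamma\Sigma^{1/2}\|_F^k=O_k(1)$. By Markov's inequality, $\|\Gamma\Sigma^{1/2}\|>L-1$ has probability $O_k(L^{-k})$.

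The total failure probability is $O_k(n^2L^{1-k})$, which is at most $1/(4n^2)$ by the choice of $L$. Outside these events $\|A\|\le L$. Moreover $\|x\|\le\sqrt d\,\|\Sigma^{1/2}x\|$, so every $x$ in a data plane satisfies
\[
\|Ax\|\ge\frac2L\|\Sigma^{1/2}x\|-\frac{\|x\|}{L\sqrt d}\ge\frac1L\|\Sigma^{1/2}x\| .\qedhere
\]
\end{proof}

\end{document}
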